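# Gap Formation at Arbitrary β and Bernstein's Approximation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the $N$-eigenvalue $\beta$-ensemble of a fixed non-atomic measure $\mu$ on the line with finite moments. For every $\beta>0$ we show that the gap probability of a bounded interval of positive measure stays away from zero, as $N\to\infty$, exactly when polynomials are not dense in $L^\beta(\mu)$. For weights with monotone tails this is equivalent to indeterminacy of the moment problem. For general smooth weights it is not: there can be a critical $\beta$, of any prescribed value. We also find, for all $\beta$, the leading hard edge gap asymptotics of the borderline weight $e^{-2\sqrt x}$.

## I Introduction

Random matrices with weakly confining potentials were introduced to describe level statistics that depart from those of Wigner and Dyson [1], [2]. Their eigenvalues have the law

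$$\frac1{Z_N}\prod_{j<k}|x_j-x_k|^\beta\prod_{j=1}^N d\mu(x_j),\tag{1}$$

where $\mu$ does not depend on $N$. Usually $d\mu=w\,dx$ with $w=e^{-u}$. Here $\mu$ may be any non-zero, non-atomic measure on $\mathbb R$ with all moments finite. We write $\langle\cdot\rangle$ for averages, $E_N[n,J]$ for the probability of exactly $n$ eigenvalues in $J$, and $E_N[J]=E_N[0,J]$.

Chen and Eriksen [3] studied the $\alpha$-ensemble, $u=x^\alpha/\alpha$ on $(0,\infty)$, in the Coulomb fluid approximation. They found that a gap at the origin must shrink with $N$ if $\alpha\ge1/2$, but can keep a fixed size if $\alpha<1/2$, where the moment problem is indeterminate.

For $\beta=2$ this link has a classical explanation. The correlation kernel is built from the orthonormal polynomials $p_n$, and the Hamburger moment problem is indeterminate if and only if $\sum|p_n(i)|^2<\infty$ [4]. Claeys, Krasovsky and Minakov [5], building on [6], have proved gap asymptotics for $e^{-|x|^\alpha}$ on both sides of the transition. Eichinger, Lukić and Woracek [7] have characterized the scaling limits of the kernel for determinate measures. All of this concerns $\beta=2$. The local limit theorems for general $\beta$ in [8], [9], [10] concern regular potentials scaled with $N$.

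The gap formulas of [3] are written with a general $\beta$, yet indeterminacy is an $L^2$ notion. What decides whether a gap of fixed size can form when $\beta\ne2$? We have not found this question in the literature. The answer is Bernstein's problem of the density of polynomials, posed in $L^\beta(\mu)$.

In section **II** we prove this criterion. We also show that on the half-line, when gaps form, the unscaled eigenvalues have a limit which determines $\mu$ up to a constant. In section **III** we show that the moment problem gives the right answer at every $\beta$ if $w$ has monotone tails, and that otherwise any critical value of $\beta$ can occur. Section **IV** treats $\alpha=1/2$, and section **V** concludes. Auxiliary derivations are placed in three appendices.

## II Behaviour of the gap probability at large N

Put $\|f\|=(\int|f|^\beta d\mu)^{1/\beta}$, which is a quasi-norm if $\beta<1$. Polynomials have complex coefficients. The positive constants $c,C$ never depend on $N$ or on the polynomial being estimated.

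**Theorem 1.** *Let $\mu$ be as in section I, and let $\beta>0$.*

*(a) If polynomials are not dense in $L^\beta(\mu)$, then for every bounded Borel set $J$ the mean number of eigenvalues in $J$ is bounded in $N$, and $\inf_NE_N[J]>0$.*

*(b) If they are dense, then $E_N[n,J]\to0$ for every $n\geq 0$ and every interval $J$ with $\mu(J)>0$.*

In case (a) we say that *gaps form*. We need the following facts, which are essentially classical and go back to M. Riesz; see [11], [12], and [13] for all positive exponents. Appendix A gives a proof for every $\beta>0$.

**Lemma 1.** *The following are equivalent.*

*(i) Polynomials are not dense in $L^\beta(\mu)$.*

*(ii) For some $z_0\notin\operatorname{supp}\mu$, all polynomials satisfy $|p(z_0)|\le C\|p\|$.*

*(iii) All polynomials satisfy $|p(z)|\le Ce^{C|z|^2}\|p\|$ for all $z\in\mathbb C$.*

*These properties persist if $\mu$ is multiplied by a real power of $1+x^2$, or restricted to the complement of a bounded Borel set.*

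The mean eigenvalue density is $R_N\,d\mu$, where for complex $z$

$$R_N(z)=\frac N{Z_N}\int\prod_{k=2}^N|z-x_k|^\beta\prod_{2\le j<k}|x_j-x_k|^\beta\prod_{k=2}^Nd\mu(x_k).\tag{2}$$

In place of orthogonal polynomials we use Lagrange interpolation at the eigenvalues. Let

$$\ell_j(z)=\prod_{k\ne j}\frac{z-x_k}{x_j-x_k}.$$

Multiplying the Vandermonde determinant by $\ell_j(z)$ replaces $x_j$ by $z$. Hence for $f\ge0$,

$$\Big\langle\sum_j|\ell_j(z)|^\beta f(x_j)\Big\rangle=R_N(z)\int f\,d\mu .\tag{3}$$

For $\beta=2$, interpolation at such random nodes goes back to Ermakov and Zolotukhin [14].

*Proof of (a).* Let $S=\sum_j(1+x_j^2)^{-1}$. We bound $R_N$ from above linearly in $S$, and from below exponentially.

By Eq. (2), $R_N$ is a positive superposition of functions $|p|^\beta$. Lemma 1 for the measure $(1+x^2)^{-1}\mu$ therefore gives

$$R_N(z)\le Ce^{C|z|^2}\int\frac{R_N(x)}{1+x^2}\,d\mu(x)=Ce^{C|z|^2}\langle S\rangle.\tag{4}$$

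Since $\sum_j\ell_j(i)=1$, every configuration has an index $j$ with $(1+x_j^2)|\ell_j(i)|\ge1/S$. Using $1+3t\ge4^t$ on $[0,1]$,

$$\frac{|\ell_j(2i)|}{|\ell_j(i)|}=\prod_{k\ne j}\Big(1+\frac3{1+x_k^2}\Big)^{1/2}\ge2^{S-1}.$$

Taking $f=(1+x^2)^\beta$ in Eq. (3), we obtain

$$\Big\langle\big(2^{S-1}/S\big)^\beta\Big\rangle\le R_N(2i)\int(1+x^2)^\beta d\mu\le C_1\langle S\rangle.\tag{5}$$

There is a $C_2$ such that $(2^{s-1}/s)^\beta\ge(C_1+1)s-C_2$ for all $s>0$. As $\langle S\rangle\le N$ is finite, Eq. (5) gives $\langle S\rangle\le C_2$. Thus

$$R_N(z)\le Ce^{C|z|^2}\quad\text{for all }N,\tag{6}$$

which bounds the mean number of eigenvalues in $J$.

Now put $\mu_t=\mu|_{J^c}+t\mu|_J$ for $0\le t\le1$. The constants in Eq. (6) can be chosen uniformly in $t$. Indeed, the inequality of Lemma 1 for $(1+x^2)^{-1}\mu|_{J^c}$ holds for every larger measure, and the integral in Eq. (5) is largest at $t=1$. Therefore

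$$-\ln E_N[J]=\int_0^1\frac d{dt}\ln Z_N(\mu_t)\,dt=\int_0^1\!\!\int_JR_N(x;\mu_t)\,d\mu(x)\,dt\le C.\qquad\square$$

*Proof of (b).* Divide $J$ into $n+1$ intervals of positive measure. If $J$ contains $n$ eigenvalues, one of these is empty. So it suffices to treat $n=0$, and we may take $J$ open and bounded.

Suppose that $E_N[J]\ge c$ for infinitely many $N$. Then $\nu=\mu|_{J^c}$ is non-zero, and for these $N$,

$$\int_JR_N(y;\nu)\,d\mu(y)=\frac{E_N[1,J]}{E_N[0,J]}\le\frac1c .$$

By Fatou's lemma there is a point $y\in J$ with $R_N(y;\nu)\le C$ along a subsequence. After an affine change of variable, $y=0$ and $(-2,2)\subset J$.

We now work in the ensemble of $\nu$, where all $|x_j|\ge2$. Given a non-zero polynomial $p$, take $N>\deg p$ in the subsequence and set

$$T=\sum_jx_j^{-2},\qquad \Pi(z)=\prod_j(1-z/x_j),\qquad M_p=\max_jx_j^2\,|\ell_j(0)p(x_j)|.$$

Since $\ell_j(z)=\ell_j(0)\Pi(z)/(1-z/x_j)$, the interpolation formula gives

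$$|p(z)|\le2\,|\Pi(z)|\,T\,M_p,\qquad|z|\le1.\tag{7}$$

By Eq. (3), $\langle M_p^\beta\rangle\le C\|x^2p\|^\beta$, and the same holds for the constant polynomial $1$. By Markov's inequality there is a configuration for which both $M_1\le C$ and $M_p\le C\|x^2p\|$.

For this configuration, apply Eq. (7) to the polynomial $1$ at $z=1$ and $z=-1$, and multiply. Since $0<\Pi(1)\Pi(-1)\le e^{-T}$, we find

$$1\le4M_1^2\,T^2e^{-T},$$

so $T\le C$. As $|\Pi(i)|\le e^{T/2}$, Eq. (7) at $z=i$ now yields $|p(i)|\le C\|(1+x^2)p\|$. The constant does not depend on $p$. By Lemma 1, polynomials are not dense in $L^\beta(\mu)$. $\square$

On the half-line, case (a) entails a complete loss of universality. The following is proved in Appendix B.

**Theorem 2.** *Suppose that $\mu$ is carried by $[0,\infty)$ and that gaps form. Then the ordered eigenvalues converge without rescaling, in finite-dimensional distributions, to a sequence $x_1\le x_2\le\cdots$ with $\sum(1+x_j)^{-1}<\infty$. For given $\beta$, the law of this sequence determines $\mu$ up to a constant factor.*

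## III Dependence on β

Let $\mathcal G(\mu)$ be the set of $\beta$ at which gaps form. We record three consequences of Theorem 1.

First, Lemma 1(ii) and Hölder's inequality show that if $\beta\in\mathcal G(\mu)$, then all larger values belong to $\mathcal G(\mu)$. Second, by the criterion quoted from [4], $2\in\mathcal G(\mu)$ exactly when the moment problem is indeterminate. Third, if $\int e^{c|x|}d\mu<\infty$, then polynomials are dense in every $L^\beta(\mu)$, so $\mathcal G(\mu)$ is empty. This density is classical for $\beta\ge1$ [11], [12], and follows for $\beta<1$ from the first remark.

**Theorem 3.** *Let $d\mu=w\,dx$, where $w$ is non-increasing for large positive $x$ and non-decreasing for large negative $x$; it may vanish there. Then $\mathcal G(\mu)=(0,\infty)$ if the moment problem is indeterminate, and $\mathcal G(\mu)$ is empty otherwise.*

*Proof.* It is enough to show that $2\beta\in\mathcal G(\mu)$ implies $\beta\in\mathcal G(\mu)$. We do so by taking an approximate square root of a polynomial, keeping every second zero.

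After a dilation, the monotonicity holds for $|x|\ge1$. By Lemma 1 with $z_0=0$, applied to the restriction of $\mu$ to $|x|\ge1$, we need a positive lower bound on

$$\delta=\int_{|x|\ge1}|q|^\beta w\,dx,\qquad q(x)=\prod_j(1-c_jx).$$

Replacing $c_j$ by the nearest point of $[-1,1]$ does not increase $|1/x-c_j|$ for real $|x|\ge1$. Adding a factor with $c_j=0$ if necessary, we may thus assume $1\ge c_1\ge\dots\ge c_{2m}\ge-1$.

For any product of this kind with $c_j\in[-1,1]$, put

$$\Lambda(q)=1+\Big|\sum c_j\Big|+\sum c_j^2 .$$

In Appendix C we derive, for $X\ge2$ and $r>0$,

$$\max_{[1,X]}|q|^r\le C_r\big(X\Lambda(q)\big)^5\int_1^X|q|^r dx,\qquad \max_{|z|\le1}|q(z)|\ge e^{c(\Lambda(q)-1)}.\tag{8}$$

Write $q=p\tilde p$, where $p$ contains the factors of even index. The functions $t$ and $t^2$ both have total variation $2$ on $[-1,1]$. Hence the sums of $c_j$ over even and over odd indices differ by at most $2$, and likewise for $c_j^2$. So $\Lambda(p)$ is comparable with $\Lambda=\Lambda(q)$.

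By interlacing, with $\eta=1/x$,

$$\frac p{\tilde p}=1+\sum_j\frac{\lambda_j}{\eta-c_{2j-1}},\qquad\lambda_j\ge0,\qquad\sum_j\lambda_j=\sum_j(c_{2j-1}-c_{2j})\le2.$$

Boole's identity [15] states that the set of real $\eta$ on which the sum of fractions exceeds $t$ in modulus has length $2\sum\lambda_j/t$. It follows that $\int_1^X|p/\tilde p|^{1/2}dx\le CX^2$. Since $|p|=|q|^{1/2}|p/\tilde p|^{1/2}$, Eq. (8) for $p$ with $r=1$ gives

$$|p(X)|\le C(X\Lambda)^7\max_{[1,X]}|q|^{1/2}.$$

Eq. (8) for $q$ with $r=\beta$, together with the monotonicity of $w$, gives

$$w(X)\max_{[1,X]}|q|^\beta\le C(X\Lambda)^5\delta .$$

Thus $w(X)|p(X)|^{2\beta}\le C(X\Lambda)^k\delta$, where $k=14\beta+5$. The negative axis is treated in the same way, and so

$$\int_{|x|\ge2}|p|^{2\beta}\,|x|^{-k-2}\,w\,dx\le C\Lambda^k\delta.$$

Since $2\beta\in\mathcal G(\mu)$, Lemma 1 bounds the left side from below by $c\max_{|z|\le1}|p|^{2\beta}$. By Eq. (8) this is at least $ce^{c\Lambda}$. Hence $\delta\ge c\Lambda^{-k}e^{c\Lambda}$, which is bounded away from zero. $\square$

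For the $\alpha$-ensemble with $\alpha<1/2$ the moment problem is indeterminate, because $e^{-x^\alpha}\sin(x^\alpha\tan\pi\alpha)$ has vanishing moments on $(0,\infty)$. For $\alpha\ge1/2$ the substitution $x=y^2$ produces an even measure with an exponential moment, and taking even parts gives density. *The critical exponent is therefore $\alpha=1/2$ at every $\beta>0$.*

The monotonicity in Theorem 3 cannot be dropped. That density of polynomials may depend on the exponent is known [11], and the construction below adapts the use of measures on the zeros of an entire function, as in [16].

**Theorem 4.** *For every $\beta_c>0$, each of the sets $[\beta_c,\infty)$ and $(\beta_c,\infty)$ equals $\mathcal G(w\,dx)$ for some smooth positive weight $w$ on $[0,\infty)$ with $w=e^{-x}$ on $[0,2]$.*

*Proof.* Let $\varphi_n$ be a smooth probability density supported in $I_n=[2^n,2^n+e^{-2^n}]$. Put

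$$w=e^{-x}+\sum_{n\ge1}m_n\varphi_n,\qquad m_n=2^{-\beta_cn^2/2\pm n^{3/2}}.\tag{9}$$

All moments are finite. Let $A_n=2^{n^2/2}m_n^{1/\beta}$. Then $n^{-1}\ln A_n\to+\infty$ if $\beta>\beta_c$, or if $\beta=\beta_c$ and the sign is plus. In all other cases $n^{-1}\ln A_n\to-\infty$.

In the first case let $\|p\|\le1$, and choose $t_n\in I_n$ with $|p(t_n)|\le m_n^{-1/\beta}$. Interpolate $p$ at $t_1,\dots,t_M$, with $M>\deg p$. We have $t_k=2^k(1+\eta_k)$, where $0\le\eta_k\le 2^{-k}e^{-2^k}<1/10$. Consequently, uniformly in $M$,

$$\prod_{k\le M,\,k\ne n}\frac{|i-t_k|}{|t_n-t_k|}\le C\prod_{k<n}\frac{t_k}{t_n}\le C\,2^{-n(n-1)/2}.$$

So $|p(i)|\le C\sum_n2^{n/2}/A_n<\infty$, and gaps form.

In the second case let $B_M(x)=\prod_{k=1}^M(1-x/2^k)$ and $B=\lim B_M$. On $[0,\infty)$ these are dominated in modulus by

$$B^*(x)=\prod_{k\ge1}\max(1,x/2^k),$$

and $B^*\le2^{n(n+1)/2}$ on $[0,2^{n+1}]$. For any polynomial $q$, the $n$th bump contributes at most $(C_q^nA_n)^\beta$ to $\|qB^*\|^\beta$. Thus $qB^*\in L^\beta(w\,dx)$.

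If gaps formed, we would have $|q(i)B_M(i)|\le C\|qB_M\|$. By dominated convergence and $B(i)\ne0$, this gives $|q(i)|\le C\|qB\|$. Polynomials would then fail to be dense for the weight $|B|^\beta w$. But $|B|\le e^{-2^n}2^{n(n+1)/2}$ on $I_n$, so that weight has an exponential moment. This is a contradiction. $\square$

The possible sets $\mathcal G(\mu)$ are therefore exactly $\emptyset$, $(0,\infty)$, $[\beta_c,\infty)$ and $(\beta_c,\infty)$.

## IV Solution for α = 1/2

At the critical exponent gaps do not form, and we can say how fast they close.

**Theorem 5.** *Let $w=e^{-2\sqrt x}$ on $(0,\infty)$, fix $\beta>0$, and let $\epsilon_N\to0$. Uniformly for $0<a\le\epsilon_NN^2$,*

$$-\ln E_N[(0,a)]=(1+o(1))\,\frac a{2\beta\pi^2}\,\ln^2\frac{N^2}{1+a}.\tag{10}$$

*In particular, $E_N[(0,s/\ln^2N)]\to e^{-2s/(\beta\pi^2)}$ for each $s>0$.*

At $\beta=2$ the constant agrees with the continuum calculation in section IV of [3], and with the Hankel determinant asymptotics of [5].

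*Proof.* Let $h(a)=-\partial_a\ln E_N[(0,a)]$. Condition on the gap and put $y_j=x_j-a$. The $y_j$ form the ensemble with weight $w(y+a)$ on $(0,\infty)$, to which all averages now refer. Differentiating its partition function gives

$$h(a)=\Big\langle\sum_j(y_j+a)^{-1/2}\Big\rangle.\tag{11}$$

Fix $a_0\in(0,1]$ and suppose first that $a_0\le a\le z\le N^2$. Implied constants depend only on $\beta$ and $a_0$. Set

$$g=\sum_j\frac1{y_j+z},\qquad G(z)=\sqrt z\,\langle g\rangle .$$

We integrate by parts along the vector field $y/(y+z)$, as in the method of loop equations [17]. The field vanishes at the origin, so there is no boundary term, and

$$\Phi(z):=\Big\langle\sum_j\frac{y_j}{(y_j+z)\sqrt{y_j+a}}\Big\rangle=\frac\beta2z\langle g^2\rangle+\Big(1-\frac\beta2\Big)z\Big\langle\sum_j\frac1{(y_j+z)^2}\Big\rangle.\tag{12}$$

In the variables $t_j=\sqrt{x_j}$, on the convex set $\sqrt a<t_1<\dots<t_N$, the density is proportional to

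$$e^{-H}=\prod_jt_je^{-2t_j}\prod_{j<k}(t_k-t_j)^\beta(t_k+t_j)^\beta.$$

The Hessian satisfies $H''\ge\operatorname{diag}(t_j^{-2})$. The Brascamp–Lieb inequality [18] states that $\operatorname{Var}f\le\langle\nabla f\cdot(H'')^{-1}\nabla f\rangle$. Since $x_j\le y_j+z$, it gives

$$\operatorname{Var}g\le4\Big\langle\sum_j\frac{x_j^2}{(y_j+z)^4}\Big\rangle\le\frac{4\langle g\rangle}z .$$

Eq. (12) thus becomes $\Phi=\frac\beta2G^2+O(G)$. To close this relation we introduce

$$\Gamma(z)=\frac1\pi\int_z^\infty G(v)\frac{dv}v=\Big\langle\sum_j\frac2{\pi\sqrt{y_j}}\arctan\sqrt{\frac{y_j}z}\Big\rangle.\tag{13}$$

The summands of $\Phi$ and $\Gamma$ are both $O(z^{-1/2})$ for $y\le z$, and both equal $y^{-1/2}+O(\sqrt z/y)$ for $y\ge z$. When $z=a$ the same is true of the summand in Eq. (11). Their differences are therefore $O(\sqrt z/(y+z))$, so that

$$\Gamma=\frac\beta2G^2+O(G),\qquad h(a)=\Gamma(a)+O(G(a)).\tag{14}$$

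In particular $G=\sqrt{2\Gamma/\beta}+O(1)$.

We next find the size of $\Gamma(N^2)$. Integration by parts along the field $y$ gives

$$\Big\langle\sum_j \frac{y_j}{\sqrt{y_j+a}}\Big\rangle=N+\frac\beta2N(N-1).$$

As $\sqrt y\le y/\sqrt{y+a}+\sqrt a$ and $a\le N^2$, we get $\langle\sum\sqrt{y_j}\rangle\le CN^2$. Using $t/(1+t)\le\arctan t\le t$ and Jensen's inequality in Eq. (13), we conclude that $c\le\Gamma(N^2)\le1$.

Put $\tau=\ln(N^2/z)$, so that $d\Gamma/d\tau=G/\pi$. Since $\Gamma\ge c$, Eq. (14) bounds $G$ from below, and hence $\Gamma\ge c(1+\tau)$. Therefore

$$\frac{d\sqrt\Gamma}{d\tau}=\frac G{2\pi\sqrt\Gamma}=\frac1{\pi\sqrt{2\beta}}+O\big((1+\tau)^{-1/2}\big).$$

Integrating down to $z=a$ and using Eq. (14),

$$h(a)=\frac{\tau^2}{2\beta\pi^2}+O\big((1+\tau)^{3/2}\big),\qquad\tau=\ln\frac{N^2}a,\quad a_0\le a\le N^2.\tag{15}$$

For $a<a_0$ we use the ordering in Lemma 2 of Appendix B. The ratio $w(y+a)/w(y+a_0)$ decreases in $y$, so Eq. (11) gives $h(a)\ge h(a_0)$.

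For an upper bound, write $h(a)=Nw(a)\tilde Z/Z$. Here $Z$ is the partition function of $N$ particles with weight $w(y+a)$, and $\tilde Z$ is that of $N-1$ particles with weight $y^\beta w(y+a)$. So $\partial_a\ln(h/w)$ is the mean of $\sum(y_j+a)^{-1/2}$ in the first ensemble minus its mean in the second. By the two parts of Lemma 2 this difference is non-negative. Hence

$$h(a_0)\le h(a)\le e^{2\sqrt{a_0}}h(a_0),\qquad0<a\le a_0 .$$

As $a_0$ is arbitrary, this and Eq. (15) show that, uniformly in $0<a\le\epsilon_NN^2$,

$$h(a)=\frac{1+o(1)}{2\beta\pi^2}\ln^2\frac{N^2}{1+a}.$$

Finally integrate $h(t)$ over $0<t<a$. Since $0\le\ln\frac{1+a}{1+t}\le\ln\frac at$, replacing $t$ by $a$ in the logarithm causes a relative error $o(1)$. This proves Eq. (10). $\square$

## V Conclusion

For a fixed non-atomic measure with finite moments, gaps of fixed size survive the limit $N\to\infty$ precisely when polynomials fail to be dense in $L^\beta(\mu)$. If the weight has monotone tails, the answer does not depend on $\beta$. This covers the $\alpha$-ensemble and the $q$-Laguerre ensemble, and justifies at all $\beta$ the role given to the moment problem in [3].

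For general weights the moment problem is the criterion only at $\beta=2$. With $\beta_c=3/2$ in Eq. (9) it is indeterminate, yet no gaps form in the orthogonal ensemble. With $\beta_c=3$ it is determinate, so the unitary kernel has the Bessel limit at the origin by [7], yet gaps form in the symplectic ensemble. By Theorem 2, different choices of the $\varphi_n$ then give different symplectic hard edge limits, even up to dilation, although all these weights agree on $[0,2]$.

We have not treated measures with atoms. On the whole line we have shown that $E_N[J]$ stays away from zero when gaps form, but not that it converges.

## Appendix A Point evaluations of polynomials

We prove Lemma 1. Let $\mathcal P$ be the closure of the polynomials in $L^\beta(\mu)$.

Observe first that $1/(x-i)\in\mathcal P$ implies $\mathcal P=L^\beta(\mu)$. Indeed, for a polynomial $q$, the function $q/(x-i)$ is a polynomial plus $q(i)/(x-i)$. So $\mathcal P$ is invariant under multiplication by $1/(x-i)$ and, by conjugation, by $1/(x+i)$. By the Stone–Weierstrass theorem it contains $C_0(\mathbb R)$, which is dense.

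*(i) implies (ii).* If evaluation at $i$ is unbounded, there are polynomials with $q_n(i)=1$ and $\|q_n\|\to0$. The polynomials $(1-q_n)/(x-i)$ then converge to $1/(x-i)$, so (i) fails.

*(ii) implies (iii).* The map $Dp=(p-p(z_0))/(x-z_0)$ satisfies $\|Dp\|\le C\|p\|$, and the Taylor coefficients of $p$ at $z_0$ are $(D^np)(z_0)$. Hence $|p|\le C\|p\|$ on a disc about $z_0$, and on the conjugate disc. So there is a point $z_1$ with $\operatorname{Im}z_1>0$ at which $|p(z_1)|+|p'(z_1)|\le C\|p\|$.

Let $\|p\|=1$. Factor $1+|p|^2=|q|^2$ on $\mathbb R$, where the polynomial $q$ has its zeros $\zeta_j$ in the lower half-plane. Then $\|q\|\le C$. In the closed upper half-plane, the maximum principle gives $|q|\ge1$ and $|q|\ge|p|$. Thus $|q'(z_1)/q(z_1)|\le C$, and

$$\operatorname{Im}z_1\sum_j|z_1-\zeta_j|^{-2}\le-\operatorname{Im}\frac{q'(z_1)}{q(z_1)}\le C.$$

Apply $|1+t|\le\exp(\operatorname{Re}t+|t|^2/2)$ to each factor of

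$$\frac{q(z)}{q(z_1)}=\prod_j\Big(1+\frac{z-z_1}{z_1-\zeta_j}\Big).$$

This gives $|q(z)|\le Ce^{C|z|^2}$, and so (iii) holds for $\operatorname{Im}z\ge0$. Conjugation gives the other half-plane.

*(iii) implies (i).* By Montel's theorem every element of $\mathcal P$ agrees $\mu$-almost everywhere with an entire function. A set of positive measure is uncountable, so an entire function vanishing on it is zero. Hence $\mathcal P$ does not contain the indicator of a set $A$ with $0<\mu(A)<\mu(\mathbb R)$.

*Removal of a bounded set $J$.* By (i) and the Weierstrass theorem, the support of $\mu$ is unbounded, so $\mu(J^c)>0$. Suppose that polynomials satisfy $\|q_n\|=1$ and $\|q_n1_{J^c}\|\to0$. A subsequence converges locally uniformly to an entire function which vanishes almost everywhere on $J^c$, and hence identically. Then $\|q_n1_J\|\to0$ along it, a contradiction. So $\|p\|\le C\|p1_{J^c}\|$, and (iii) holds for $\mu|_{J^c}$.

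*Powers of $1+x^2$.* Property (iii) passes to larger measures, so by iteration it suffices to consider $(1+x^2)^{-\beta/2}\mu$. If evaluation at $i$ were unbounded for this measure, there would be polynomials with $q_n(i)=1$ and $\|q_n/(x-i)\|\to0$. Again $1/(x-i)\in\mathcal P$, contrary to (i). $\square$

## Appendix B Ordering of ensembles and the limit on the half-line

**Lemma 2.** *List the eigenvalues in increasing order.*

*(i) If two admissible measures differ by a non-increasing factor, the eigenvalue vector of the one carrying the factor is stochastically smaller. For a non-decreasing factor it is stochastically larger.*

*(ii) The first $N$ eigenvalues of the $(N+1)$-particle ensemble are stochastically smaller than those of the $N$-particle ensemble.*

*Proof.* We use Holley's criterion in the form given in [19]. If probability densities $f_1,f_2$ with respect to a product measure satisfy

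$$f_1(x\wedge y)f_2(x\vee y)\ge f_1(x)f_2(y),$$

then $f_1$ is stochastically smaller than $f_2$. The function $t_+^\beta$ is log-concave, so each factor $(x_k-x_j)_+^\beta$ satisfies this inequality when taken as both $f_1$ and $f_2$. So does their product over $j<k$. A non-increasing one-particle factor in $f_1$, or a non-decreasing one in $f_2$, preserves the inequality. This proves (i).

For (ii), condition on the largest eigenvalue $b$, and apply (i) with the factor $(b-x)_+^\beta$. $\square$

*Proof of Theorem 2.* By Lemma 2(ii) and Strassen's coupling theorem, the ensembles can be realized together so that $x_j^{(N)}$ decreases in $N$. Call the limit $x_j$.

Let $S_1=\sum_j(1+x_j^{(N)})^{-1}$. We repeat the derivation of Eq. (5) with the points $-1,-2$ in place of $i,2i$, using $1+t\ge2^t$ on $[0,1]$. Together with Eq. (6), this gives

$$\Big\langle\big(2^{S_1-1}/S_1\big)^\beta\Big\rangle\le R_N(-2)\int(1+x)^\beta d\mu\le C.$$

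So $\langle S_1\rangle\le C$, and by monotone convergence $\sum(1+x_j)^{-1}<\infty$ almost surely.

Given the other eigenvalues, $x_1^{(N)}$ has law proportional to $F_N^\beta\,d\mu$, where

$$F_N(x)=\prod_{j=2}^N\Big(1-\frac{1+x}{1+x_j^{(N)}}\Big)_+\ \downarrow\ F(x)=\prod_{j\ge2}\Big(1-\frac{1+x}{1+x_j}\Big)_+ .$$

On the half-line, $F$ is positive exactly on $[0,x_2)$. With $b=\inf\operatorname{supp}\mu$, Eq. (6) gives $\Pr(x_2\le b)\le C\mu([b,b+\epsilon])$ for $0<\epsilon<1$. Hence $x_2>b$ and $\int F^\beta d\mu>0$ almost surely. Testing against bounded continuous functions of finitely many coordinates, we find by dominated convergence that the law of $x_1$ given $x_2,x_3,\dots$ is proportional to $F^\beta d\mu$.

Dividing by $F^\beta$ recovers $\mu$ on $[0,x_2)$ up to a constant. Finally,

$$\Pr(x_2\ge a)\ge\inf_NE_N[(0,a)]>0\quad\text{for every }a,$$

so $\mu$ is recovered on the whole half-line. $\square$

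## Appendix C Derivation of Eq. (8)

Write $\Lambda=\Lambda(q)$ and $q=q_1q_2$, where $q_1$ collects the factors with $|c_j|>1/(2X)$. There are at most $4X^2\Lambda$ such factors, and their $|c_j|$ sum to at most $2X\Lambda$. For $|x|\le X$, with sums over the factors of $q_2$,

$$\Big|\frac{q_2'}{q_2}\Big|=\Big|\sum c_j+\sum\frac{c_j^2x}{1-c_jx}\Big|\le\Lambda+2X\Lambda+2X\Lambda\le5X\Lambda .$$

Choose an interval $I\subset[1,X]$ of length $1/(5X\Lambda)$ containing a point where $|q|$ attains its maximum on $[1,X]$. On $I$ the function $q_2$ varies by a factor of at most $e$.

A. A. Markov's inequality states that $|q_1'|\le2(\deg q_1)^2|I|^{-1}\max_I|q_1|$ on $I$. Hence $|q_1|\ge\frac12\max_I|q_1|$ on a subinterval of length at least $c(X\Lambda)^{-5}$. There $|q|\ge(2e)^{-1}\max_{[1,X]}|q|$, which proves the first inequality.

For the second, summing now over all factors,

$$\ln|q(i)|\ge\frac{\ln2}2\sum c_j^2,\qquad\max_\pm\ln q(\pm\tfrac12)\ge\frac12\Big|\sum c_j\Big|-\frac14\sum c_j^2 .$$

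Together these give $\Lambda-1\le C\ln\max_{|z|\le1}|q(z)|$. $\square$
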